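\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Power of Adaptive Queries over Convex Classes\\ Is Doubly Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical theorem says that a deterministic learner gains almost nothing by choosing linear queries adaptively, provided that the unknown function lies in a convex symmetric class. Recent work has shown that this fails for randomized learners and has raised the question of how large the gain can be. We answer this question for arbitrary sets of admissible linear queries, such as function values. First, on any convex class, $n$ adaptive queries can be replaced by $2^{2^{O(n)}}$ non-adaptive ones at essentially the same accuracy, even though the answers are exact real numbers. The bound does not depend on the dimension or on the set of queries. Next, for symmetric classes and scalar or Hilbert-valued targets, $3n$ non-adaptive queries achieve $O(\sqrt n)$ times the adaptive error. Finally, both bounds are attained, for integration and for $L_2$ regression from function values. The largest gaps previously known on symmetric classes were singly exponential in the number of queries and, for integration, of order $n^{1/4}$ in the error.
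\end{abstract}

\section{Introduction}

Active learning, sequential experimental design and adaptive Monte Carlo methods all use early observations to decide where to look next. How much this feedback can save depends on what is known about the object being measured. Much of learning theory expresses such knowledge by a \emph{convex} constraint, such as a bound on a smoothness norm, membership in the convex hull of a dictionary, or monotonicity.

Let $F$ be a compact convex subset of a real vector space $X$ of finite but arbitrary dimension. We call $F$ \emph{symmetric} if $F=-F$. Let $\Lambda$ be any set of linear functionals on $X$, the \emph{admissible queries}, and let $S$ be a linear map from $X$ to a normed space $G$. A procedure observes an unknown $f\in F$ through at most $n$ exact answers
\begin{equation}\label{eq:model}
y_t=\lambda_t(f),\qquad \lambda_t\in\Lambda,\quad t=1,\dots,n,
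\end{equation}
and returns an estimate $A(f)$ of $Sf$. In an \emph{adaptive} procedure, $\lambda_t$ is a measurable function of a random seed and of $y_1,\dots,y_{t-1}$. In a \emph{non-adaptive} procedure it depends on the seed alone. The main examples have $F$ a class of functions and $\Lambda$ the point evaluations, with $Sf=\int f\,d\mu$ (integration) or $Sf=f\in L_2(\mu)$ (regression).

A procedure is \emph{$(\varepsilon,\delta)$-accurate} if $\Pr(\|A(f)-Sf\|>\varepsilon)\le\delta$ for every $f\in F$. Its \emph{mean error} is $\sup_{f\in F}\E\|A(f)-Sf\|$. We write $e^{\rm ad}(n)$ and $e^{\rm na}(n)$ for the infimum of the mean error over adaptive and non-adaptive procedures with $n$ queries. The letters $c$ and $C$ denote positive absolute constants, and logarithms are natural.

For deterministic procedures on symmetric classes the value of feedback has long been understood. Whatever $\Lambda$ is, adaptivity does not reduce the error for scalar targets \cite{Bakhvalov}, and it reduces the error by at most a factor of two in general \cite{GalMicchelli,Novak}. Whether a similar statement holds for randomized procedures was a long-standing problem \cite{Novak,NW}. Heinrich \cite{Heinrich1} showed that it does not, and asked for the largest possible gap \cite{Heinrich2}. Using function values, he obtained ratios $e^{\rm na}(n)/e^{\rm ad}(n)$ of order $n^{1/2}$ for a vector-valued problem \cite{Heinrich2} and $n^{1/4}$ for integration \cite{Heinrich3}, up to logarithms.

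More is known when \emph{every} linear functional is admissible. Building on the adaptive sparse recovery scheme of Indyk, Price and Woodruff \cite{IPW}, the papers \cite{KNW,KW1,KW2} show that approximating vectors in the unit ball of $\ell_1^m$ to a small constant $\ell_2$ or $\ell_\infty$ error takes $O(\log\log m)$ adaptive queries but order $\log m$ non-adaptive ones. The error ratio can be nearly $n$. Krieg, Novak and Ullrich \cite{KNU} show that this ratio is essentially the largest possible for regularly decaying errors, and they also treat uniform approximation from function values. Their bounds pass through the widths of $F$. They do not cover a general prescribed set of queries, or integration, which is trivial when $S$ itself may be queried. To our knowledge no upper bound on the gain was known for general $\Lambda$. In particular, it was not known whether $n$ adaptive queries can always be replaced by a number of non-adaptive queries that depends on $n$ alone.

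We show that they can, and that the right number is doubly exponential in $n$. We also show that, at comparable budgets, the largest error ratio for integration and for $L_2$ regression on symmetric classes is of order $\sqrt n$. Both upper bounds come from running the adaptive procedure on random mixtures of decoys, which convexity keeps inside the class.

Section~\ref{sec:sim} presents the simulation theorem and a consequence for learning from random examples. Section~\ref{sec:error} bounds the gain in accuracy, and Section~\ref{sec:example} describes a class on which both bounds are attained. Section~\ref{sec:disc} lists limitations and open questions. All proofs are collected in Section~\ref{sec:proofs}.

\section{Non-Adaptive Simulation for Convex Classes}\label{sec:sim}

With binary answers, a learner can remove adaptivity by asking all $2^n-1$ queries in the decision tree. With real answers the tree has infinitely many branches, and without convexity no simulation is possible. For example, consider the functions on $\{0,1,\dots,m\}$ that satisfy $f(0)=i$ and $f(i)=\pm1$ for some $i\ge1$ and vanish elsewhere. Two adaptive queries determine $f(1)+\dots+f(m)$, while a non-adaptive procedure needs order $m$.

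Convexity allows the learner to blur such pointers. The adaptive procedure must also succeed on $\kappa f+(1-\kappa)\zeta$, where $\kappa$ is close to one and $\zeta$ is a random element of $F$. Given a prior on $f$, we build $\zeta$ from $n$ layers of decoys, one layer for each query, in such a way that the whole transcript carries only $2^{O(n)}$ bits of information about $f$. The non-adaptive procedure draws $2^{2^{O(n)}}$ transcripts in advance and asks every query that occurs in them. The answers determine the likelihood of each transcript, so one of the transcripts can be selected by rejection sampling. A minimax argument then removes the prior.

\begin{theorem}\label{thm:sim}
Let $F$ be convex, and let $\Lambda$, $S$ and $G$ be arbitrary. Suppose that some adaptive procedure with $n$ queries is $(\varepsilon,\delta)$-accurate. Then, for every $\eta\in(0,1)$, there is a non-adaptive procedure with at most
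\begin{equation}
\exp\left(C\,14^n/\eta^2\right)
\end{equation}
queries from the same set $\Lambda$ that is $((1+\eta)\varepsilon,\delta+\eta)$-accurate.
\end{theorem}

The closest earlier argument is that of Price and Woodruff \cite{PW}. They showed that information about a single spike in isotropic Gaussian noise grows at most geometrically with the number of adaptive measurements. A general convex class need not leave room for such noise, and our main technical step (Lemma~\ref{lem:info}) constructs a substitute for every class. Simulating a channel by rejection sampling, at a cost exponential in its mutual information, is a standard idea; see \cite{HJMR}.

The same information bound has a consequence for passive learning. Exact real labels can encode the target function, so in general a class that is learnable without noise need not have small metric entropy (cf.\ \cite{BLW}). For convex classes this cannot happen, even if the learner may ask arbitrary linear queries.

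\begin{corollary}\label{cor:passive}
Let $F$ be a convex class of functions with values in $[-1,1]$, let $\mu$ be a known probability measure, and let $\varepsilon\in(0,1)$. Suppose that some adaptive procedure with $n$ linear queries of any kind is $(\varepsilon,1/4)$-accurate for regression in $L_2(\mu)$. Then $F$ has a $4\varepsilon$-net in $L_2(\mu)$ whose cardinality is at most $\exp(C\,14^n\log(2/\varepsilon))$. Consequently, $C\,14^n\varepsilon^{-2}\log(2/\varepsilon)$ independent examples from $\mu$ suffice for error $C\varepsilon$ with probability $3/4$.
\end{corollary}

\section{The Gain in Accuracy at a Fixed Budget}\label{sec:error}

Suppose now that the non-adaptive learner has about the same budget as the adaptive one. Given a prior, it can draw $O(n)$ decoys, run the adaptive procedure on a Gaussian combination of them, and keep the $n$ queries that were asked. It then fits a least squares map from the answers to the target, with the decoys as training data, and applies this map to the answers for $f$. The rule generalizes because a typical decoy has little influence on the law of the transcript.

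\begin{theorem}\label{thm:error}
Let $F$ be convex and symmetric, let $G$ be $\R$ or any Hilbert space, and let $\Lambda$ and $S$ be arbitrary. Then, for every $n\ge1$,
\begin{equation}
e^{\rm na}(3n)\le C\sqrt n\;e^{\rm ad}(n).
\end{equation}
\end{theorem}

This is a randomized counterpart of the theorem of Bakhvalov \cite{Bakhvalov}. It holds for each $n$ separately, with no assumption on how the errors decay. It implies, for instance, that an adaptive rate $n^{-r}$ with $r>1/2$ always yields a non-adaptive rate $n^{-(r-1/2)}$.

\section{A Class Attaining Both Bounds}\label{sec:example}

The unknown in our example is a matrix $x\in\R^{m\times D}$ with rows $x_1,\dots,x_m$ satisfying $\sum_i\|x_i\|_1\le1$. Let $s_i$ be the sum of the entries of row $i$. The target is either $\sum_i s_i$ or the vector $(s_i)\in\ell_2^m$. A learner may query a single row sum, or a \emph{probe}
\begin{equation}\label{eq:probe}
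\sum_{i=1}^m a_i\langle c_{t_i},x_i\rangle,\qquad t\in[T]^m,\quad a\in[-1,1]^m,
\end{equation}
where $[T]=\{1,\dots,T\}$. The fixed vectors $c_1,\dots,c_T\in\R^D$ are rounded Cauchy sketches \cite{Indyk}, specified in Lemma~\ref{lem:probe}. Probes reveal which rows are large, but they reveal almost nothing about the sign of a row sum. An adaptive learner locates the large rows and then reads their sums. A non-adaptive learner can locate them too, but only after its queries have been spent.

Both problems can be written in terms of function values. Let $\Omega$ be the disjoint union of $[m]$ and $[T]^m\times[-1,1]^m$, and let $\mu$ be uniform, with mass $1/2$, on each part. Define $f_x(i)=2ms_i$, and let $f_x(t,a)$ be the probe \eqref{eq:probe}. Probes are odd in $a$, so $\int f_x\,d\mu=\sum_is_i$. For regression, set $f_x(i)=\sqrt{2m}\,s_i$ instead, and multiply the probes by a positive constant so small that the second part of $f_x$ always has $L_2(\mu)$ norm at most $1/m$. Estimating $f_x$ is then the same as estimating $(s_i)$ in $\ell_2^m$, up to an additive error of $1/m$. In both cases the class $\{f_x\}$ is convex and symmetric.

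\begin{theorem}\label{thm:example}
For every $m\ge16$, the vectors $c_t$ can be chosen so that the following hold for both the integration problem and the regression problem.
\begin{enumerate}
\item[(i)] Every non-adaptive procedure with at most $m/10$ queries has, on some input, error at least $1$ with probability at least $2/5$.
\item[(ii)] For every $\varepsilon\in[1/m,1]$, some adaptive procedure with $C\varepsilon^{-9}\log\log m$ queries has mean error at most $C\varepsilon$.
\item[(iii)] For every $1\le n\le m$, some adaptive procedure with $n$ queries has mean error at most $C\sqrt m/n$.
\end{enumerate}
\end{theorem}

For large $m$, part (ii) and Markov's inequality give a $(1/10,1/10)$-accurate procedure with $n=O(\log\log m)$ queries. By (i), a non-adaptive procedure needs $2^{2^{\Omega(n)}}$ queries even to be $(1/2,1/3)$-accurate. The double exponential in Theorem~\ref{thm:sim} is therefore necessary. Taking $m=30n$ in (i) and (iii) gives
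\begin{equation}
e^{\rm na}(3n)\ge 2/5\ge c\sqrt n\;e^{\rm ad}(n).
\end{equation}
Thus Theorem~\ref{thm:error} is sharp up to the constant, and the exponent $1/4$ obtained for integration in \cite{Heinrich3} improves to the optimal value $1/2$.

\section{Discussion/Conclusion}\label{sec:disc}

On convex symmetric classes, randomization raises the value of feedback from a factor of two in the error to a doubly exponential saving in queries, and no further saving is possible.

The results have some limitations. Answers are exact, and the examples use this precision. Theorems~\ref{thm:sim} and~\ref{thm:error} concern finite-dimensional classes, although their constants do not depend on the dimension. Their proofs use the minimax theorem and give no bound on running time. We have not determined the best base of the inner exponential. It would also be of interest to know whether the gap in the number of queries is at most singly exponential when all linear functionals are admissible.

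\section{Proofs of Main Results}\label{sec:proofs}

We begin with two reductions and two lemmas. After translating $F$ if it does not contain the origin, and restricting to its span, we may assume that $X=\R^d$ and that $F$ has nonempty interior. Procedures are taken to be defined for all real answers.

We may also assume that the adaptive procedure always asks exactly $n$ linearly independent queries. If $\Lambda$ spans a space of dimension less than $n$, lower $n$ to that dimension, since querying a basis reveals every answer. Now fix $n$ independent members of $\Lambda$. A query in the span of the earlier ones has a known answer, and it can be replaced by the first of these members that lies outside the span.

The first lemma passes from priors to worst-case guarantees. Let $U$ be uniform on $F$, and write $f^\theta=(1-\theta)f+\theta U$.

\begin{lemma}\label{lem:minimax}
Let $\mathcal A$ be a family of procedures. Suppose that for every probability measure $\nu$ on $F$ with a density, some $A\in\mathcal A$ satisfies $\Pr_{f\sim\nu}(\|A(f)-Sf\|>\varepsilon)\le\delta$. Then for every $\theta\in(0,1)$ there is a finite mixture $A$ of members of $\mathcal A$ such that
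\begin{equation}\label{eq:minimax}
\Pr\left(\|A(f^\theta)-Sf^\theta\|>\varepsilon\right)\le\delta+\theta\qquad\text{for all }f\in F.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Translation is continuous in $L_1$. Hence there is a finite set $F_0\subset F$ such that the law of each $f^\theta$ is within total variation distance $\theta/2$ of the law of $f_0^\theta$ for some $f_0\in F_0$. Consider the game in which one player picks $f_0\in F_0$, the other picks $A\in\mathcal A$, and the payoff is the probability in \eqref{eq:minimax}. Under any mixed strategy on $F_0$, the vector $f_0^\theta$ has a density, so some $A$ has payoff at most $\delta$. Since $F_0$ is finite, the minimax theorem gives a finite mixture with payoff at most $\delta+\theta/2$ on all of $F_0$. The choice of $F_0$ then gives \eqref{eq:minimax}.
\end{IEEEproof}

The second lemma is the information bound.

\begin{lemma}\label{lem:info}
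Let $f$ be a random element of $F$ with a density. Let $a\in(0,1/2]$ and $\kappa=(1-a)^n$. There is a random element $\zeta$ of $F$, with a density and independent of $f$, that has the following property. For every deterministic adaptive procedure with $n$ linearly independent queries, the vector $Y$ of answers on the input $\kappa f+(1-\kappa)\zeta$ satisfies
\begin{equation}
I(f;Y)\le13^n\log(8n/a).
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: construction.} Put $u_n=f$. For $t=n,\dots,1$, take fresh independent vectors $v_0,v_1,v_1',v_2,v_2',\dots$, each with the law of $u_t$. Take also fresh independent standard Gaussians $g_1,g_2,\dots$, conditioned on the event that $|g_i|\le2i$ for all $i$. By Chebyshev's inequality this event has probability at least $1-\pi^2/24>1/2$. Set $h_i=(v_i-v_i')/2$ and
\begin{equation}
\zeta_t=\sum_{i\ge1}\frac1{i(i+1)}\left(\frac{v_i+v_i'}2+\frac{g_i}{2i}\,h_i\right),\qquad u_{t-1}=(1-a)u_t+a\zeta_t .
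\end{equation}
Each bracket lies on the segment from $v_i$ to $v_i'$, and the weights sum to one. So $\zeta_t$ and $u_{t-1}$ lie in $F$. The vectors $f,\zeta_1,\dots,\zeta_n$ are independent, because only the law of $u_t$ is used to build $\zeta_t$. They all have densities. Moreover $u_0=\kappa f+(1-\kappa)\zeta$, where $\zeta$ is a fixed convex combination of the $\zeta_t$.

Run the procedure on $u_0$, and define $I_t=I(u_t;Y_1,\dots,Y_t)$. Then $I_0=0$ and $I_n=I(f;Y)$.

\emph{Step 2: one layer as a Gaussian channel.} Fix $t$, and let $v_i,v_i',h_i,g_i$ refer to layer $t$. Let $W$ consist of $\zeta_1,\dots,\zeta_{t-1}$ and all the $v_i$ and $v_i'$. It is independent of $u_t$, so
\[
I_t\le I(u_t;Y_1,\dots,Y_t\mid W).
\]
Put $h_0=(u_t-v_0)/2$. The sequence $h=(h_0,h_1,\dots)$ is i.i.d. Up to a shift determined by $W$ and a fixed positive factor, $u_0$ equals
\[
\bar u=\frac{2(1-a)}a\,h_0+\sum_{i\ge1}\sigma_ig_ih_i,\qquad \sigma_i=\frac1{2i^2(i+1)}\ge\frac1{4i^3}.
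\]
The matrix $\Gamma=\sum_{i\ge1}\sigma_i^2h_ih_i^T$ is determined by $W$ and is almost surely positive definite. Apply Gram--Schmidt to the queries in the inner product $\lambda\Gamma\lambda'^T$, obtaining $\tilde\lambda_1,\dots,\tilde\lambda_t$, and put
\[
z_s=\tilde\lambda_s(\bar u),\qquad b_s=\frac{2(1-a)}a\,\tilde\lambda_s(h_0).
\]
Given $W$, the vectors $(z_1,\dots,z_s)$ and $(Y_1,\dots,Y_s)$ determine each other, and $\tilde\lambda_s$ is a function of $z_1,\dots,z_{s-1}$.

Adaptively chosen orthonormal measurements of a standard Gaussian vector are i.i.d.\ standard Gaussian. So if the $g_i$ were not conditioned, the density of $(z_1,\dots,z_t)$ given $(W,u_t)$ would be $\prod_s\varphi(z_s-b_s)$, where $\varphi$ is the standard Gaussian density. With the conditioning, the density is at most twice this product.

Mutual information is at most the expected divergence from any fixed reference law. We take as reference the product of the Cauchy densities $1/(\pi(1+z_s^2))$. Since $1+z^2\le2(1+b^2)(1+(z-b)^2)$ and $(1+w^2)\varphi(w)\le1/2$, we have $\pi(1+z^2)\varphi(z-b)\le4(1+b^2)$. Therefore
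\begin{equation}\label{eq:channel}
I_t\le\log2+\sum_{s=1}^t\E\log\left(4(1+b_s^2)\right).
\end{equation}

\emph{Step 3: the number of decoys needed to mask the signal.} For a space $V$ of linear functionals, let $K(h,V)$ be the least integer $K\ge1$ such that
\begin{equation}\label{eq:mask}
\lambda(h_0)^2\le\sum_{i=1}^K\lambda(h_i)^2\qquad\text{for all }\lambda\in V.
\end{equation}
First let $V$ be fixed, of dimension $s$. Let $\Pi$ be the orthogonal projection of $\R^{K+1}$ onto $\{(\lambda(h_0),\dots,\lambda(h_K)):\lambda\in V\}$. Its trace is at most $s$, so exchangeability gives $\E\Pi_{00}\le s/(K+1)$. By Cauchy--Schwarz, $\lambda(h_0)^2\le\Pi_{00}\sum_{i=0}^K\lambda(h_i)^2$. Thus \eqref{eq:mask} holds whenever $\Pi_{00}\le1/2$, and $\Pr(K(h,V)>K)\le2s/(K+1)$. It follows that $\Pr(K(h,V)>r)\le2s/r$ for all real $r>0$, and
\begin{equation}\label{eq:moment}
\E\sqrt{K(h,V)}\le\int_0^\infty\min(1,2s/r^2)\,dr=\sqrt{8s}.
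\end{equation}

Now let $s\le t$, let $V_s$ be the span of the first $s$ queries, and put $K_s=K(h,V_s)$. The space $V_s$ is a function of $Y_1,\dots,Y_{s-1}$. These answers are functions of $u_{s-1}$ and $\zeta_1,\dots,\zeta_{s-1}$, and the latter vectors are independent of $(h,u_{s-1})$. By data processing,
\[
I(h;Y_1,\dots,Y_{s-1})\le I(u_{s-1};Y_1,\dots,Y_{s-1})=I_{s-1}.
\]
The Donsker--Varadhan inequality states that $\E_P\psi\le D(P\|Q)+\log\E_Qe^\psi$. Apply it with $P$ the joint law of $h$ and $(Y_1,\dots,Y_{s-1})$, with $Q$ the product of the two marginals, and with $\psi=\frac12\log K_s$. Together with \eqref{eq:moment}, this gives
\begin{equation}\label{eq:dv}
\E\log K_s\le2I_{s-1}+\log(8n).
\end{equation}

\emph{Step 4: the recursion.} We have $\tilde\lambda_s\in V_s$ and $\sum_{i\ge1}\sigma_i^2\tilde\lambda_s(h_i)^2=1$. Since the $\sigma_i$ decrease, \eqref{eq:mask} gives $|\tilde\lambda_s(h_0)|\le1/\sigma_{K_s}\le4K_s^3$. Hence $4(1+b_s^2)\le260K_s^6/a^2$. Substituting this and \eqref{eq:dv} in \eqref{eq:channel},
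\[
I_t\le\sum_{s=1}^t\left(12I_{s-1}+6\log(8n)+\log\frac{520}{a^2}\right)\le12\sum_{s=1}^t\left(I_{s-1}+\log\frac{8n}a\right).
\]
By induction, $I_t\le(13^t-1)\log(8n/a)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:sim}}

Let $f\sim\nu$, where $\nu$ has a density. Apply Lemma~\ref{lem:info} with $a=\eta/(8n)$, so that $\kappa\ge1-\eta/8$. Write $\xi=(1-\kappa)\zeta$, let $q$ be its density, and put $u=\kappa f+\xi\in F$. Fix a seed for which the output $\phi(Y)$ of the adaptive procedure satisfies $\Pr(\|\phi(Y)-Su\|>\varepsilon)\le\delta$. Equivalently,
\begin{equation}\label{eq:success}
\Pr\left(\left\|\frac{\phi(Y)-S\xi}\kappa-Sf\right\|>\frac\varepsilon\kappa\right)\le\delta.
\end{equation}

For $y\in\R^n$, let $N_y$ be the $n\times d$ matrix of the queries asked when the answers are $y$. The inputs that produce $y$ form the affine subspace $\{u:N_yu=y\}$. By Fubini's theorem, applied one query at a time, the density of $Y$ given $f$ is
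\begin{equation}\label{eq:likelihood}
p_f(y)=\det(N_yN_y^T)^{-1/2}\int_{\{\xi:\,N_y\xi=y-\kappa N_yf\}}q(\xi)\,d\xi,
\end{equation}
where the integral is with respect to Lebesgue measure on the indicated affine subspace. The conditional law of $\xi$ given $f$ and $Y=y$ has density proportional to $q$ on that subspace. \emph{Both of these depend on $f$ only through $N_yf$.}

Let $p$ be the marginal density of $Y$, and put $r_f=p_f/p$. Set
\[
J=13^n\log(8n/a),\qquad R=\exp\left(4(J+1)/\eta\right),\qquad M=\lceil R\log(4/\eta)\rceil.
\]
We have $\E\log r_f(Y)=I(f;Y)\le J$. The negative part of $\log r_f(Y)$ has expectation at most $1$, since $r\log(1/r)\le1$. Markov's inequality therefore gives $\Pr(r_f(Y)>R)\le\eta/4$.

The non-adaptive procedure is as follows.
\begin{enumerate}
\item Draw $y^1,\dots,y^M$ independently from $p$, and query $N_{y^1}f,\dots,N_{y^M}f$.
\item Compute each $r_f(y^j)$ from \eqref{eq:likelihood}, and accept $y^j$ independently with probability $\min(r_f(y^j),R)/R$. If none is accepted, return zero.
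\item Let $y$ be the first accepted transcript. Draw $\xi'$ from the conditional law of $\xi$ given $f$ and $Y=y$, and return $(\phi(y)-S\xi')/\kappa$.
\end{enumerate}

Fix $f$, and let $\alpha=\int\min(r_f,R)\,p$, which lies in $(0,1]$ for $\nu$-almost every $f$. The first accepted transcript has sub-probability density
\[
\min(r_f,R)\,p\cdot\frac{1-(1-\alpha/R)^M}\alpha\;\ge\;(1-e^{-M/R})\,p_f\,\mathbf 1\{r_f\le R\}.
\]
Here we used that $(1-e^{-\alpha M/R})/\alpha$ decreases in $\alpha$. Thus the law of $(f,y,\xi')$ dominates $1-\eta/4$ times the law of $(f,Y,\xi)$ restricted to $\{r_f(Y)\le R\}$. By \eqref{eq:success}, the error exceeds $\varepsilon/\kappa$ with probability at most $\delta+\eta/2$ under $\nu$.

Apply Lemma~\ref{lem:minimax}, with $\theta=\eta/8$, to the family of non-adaptive procedures with $nM$ queries. Let $A$ be the resulting mixture. On input $f$, draw $U$, compute the answers for $f^\theta$ from those for $f$, and return $(A(f^\theta)-\theta SU)/(1-\theta)$. For every $f\in F$, except with probability $\delta+\eta$, the error is at most $\varepsilon/(1-\eta/8)^2\le(1+\eta)\varepsilon$. Finally, $\log(nM)\le C\,14^n/\eta^2$. \hfill$\blacksquare$

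\subsection{Proof of Corollary~\ref{cor:passive}}

Let $f_1,\dots,f_N\in F$ have pairwise distances greater than $4\varepsilon$, and let $j$ be uniform on $[N]$. Apply Lemma~\ref{lem:info} to $f=(1-a)f_j+aU$ with $a=\varepsilon/(2n+2)$. The resulting input is a convex combination of members of $F$ that gives $f_j$ weight at least $1-(n+1)a$. Since $F$ has diameter at most $2$, this input is within $\varepsilon$ of $f_j$. For a suitable seed, the answers therefore identify $j$ with probability at least $3/4$. By Fano's inequality,
\[
\tfrac34\log N-\log2\le I(j;Y)\le I(f;Y)\le13^n\log(8n/a).
\]
A maximal separated set is a $4\varepsilon$-net, which proves the first claim.

Now draw $C\varepsilon^{-2}\log(2N)$ examples. By the multiplicative Chernoff bound, with probability $3/4$ the empirical and true squared distances from the target to every member of the net agree up to a factor of two and an additive $\varepsilon^2$. Least squares over the net then has error at most $C\varepsilon$. \hfill$\blacksquare$

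\subsection{Proof of Theorem~\ref{thm:error}}

Take an adaptive procedure with $n$ queries and mean error at most $\varepsilon$, where $\varepsilon>0$. By projecting its output onto $S(X)$, we may take $G$ to be finite-dimensional. Put $\gamma=10^{-3}$ and $k=n/\gamma$.

\emph{Step 1: a Gaussian combination of decoys.} Let $\nu$ be a prior on $F$. Draw $f_1,\dots,f_k$ independently from $\nu$, draw $g\sim\mathcal N(0,I_k)$, and run the procedure on $u=(\gamma/k)\sum_ig_if_i$. Since $F$ is convex and symmetric, $u\in F$ unless $\|g\|_1>k/\gamma$. Two applications of Markov's inequality show that the error exceeds $\varepsilon/\gamma$ with probability at most $2\gamma$.

Let $N$ be the matrix of the queries asked, and let $\Pi$ be the orthogonal projection of $\R^k$ onto the row space of $[Nf_1,\dots,Nf_k]$. Let $\mathcal D$ consist of the seed, the decoys and the answers. Given $\mathcal D$, the vector $g$ is Gaussian with mean $b=\Pi g$ and covariance $I-\Pi$. The identity $1=\E g_1^2=\E b_1^2+\E(1-\Pi_{11})$ and exchangeability give
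\begin{equation}\label{eq:leverage}
\E b_1^2=\E\Pi_{11}\le n/k=\gamma.
\end{equation}
Given $\mathcal D$, the vector $Su$ is Gaussian, and the trace of its covariance is
\[
v=\frac{\gamma^2}{k^2}\sum_{i=1}^k\|\rho_i\|^2,\qquad\text{where }\rho_i=Sf_i-\sum_j\Pi_{ij}Sf_j.
\]
Every Gaussian vector $Z$, centered or not, satisfies $\E\|Z\|^4\le3(\E\|Z\|^2)^2$. By the Paley--Zygmund inequality, the squared error is at least $v/2$ with conditional probability at least $1/12$. Hence $\Pr(v>2\varepsilon^2/\gamma^2)\le24\gamma$. Outside this event, at most $\gamma k$ of the norms $\|\rho_i\|$ exceed $\varepsilon_1=\varepsilon\sqrt{2k/\gamma^5}$. By exchangeability and \eqref{eq:leverage}, the event
\[
\mathcal E=\{\Pi_{11}\le1/2,\ \|\rho_1\|\le\varepsilon_1\},
\]
which is determined by $\mathcal D$, has probability at least $1-27\gamma$.

Let $L:\R^n\to G$ be the minimum-norm least squares linear fit to the pairs $(Nf_i,Sf_i)$ with $i\ge2$. It remains a least squares fit when the pair $(Nf_1,LNf_1)$ is added, so $LNf_1=\Pi_{11}LNf_1+\sum_{j\ge2}\Pi_{1j}Sf_j$. This is the usual leave-one-out identity $\rho_1=(1-\Pi_{11})(Sf_1-LNf_1)$. On $\mathcal E$ it gives
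\begin{equation}\label{eq:loo}
\|Sf_1-LNf_1\|\le2\varepsilon_1.
\end{equation}

\emph{Step 2: removing one decoy.} Let $\Pr_0$ refer to the same experiment with $g_1$ set to zero. Fix the seed and the decoys. Orthonormalize the rows of $[Nf_1,\dots,Nf_k]$ in order, skipping dependent ones. Let $z$ be the vector of inner products of the resulting rows with $g$, and let $w$ be the vector of their first coordinates. Then $z$ determines the answers, $\|w\|^2=\Pi_{11}$ and $\langle w,z\rangle=b_1$.

The likelihood of an adaptive transcript is the same as if its queries had been fixed in advance, because both are products of the same one-step conditional densities. For fixed queries, $z\sim\mathcal N(0,I)$ under $\Pr$ and $z\sim\mathcal N(0,I-ww^T)$ under $\Pr_0$. On $\{\Pi_{11}\le1/2\}$ both laws are nondegenerate, and the likelihood ratio of $\Pr_0$ to $\Pr$ is
\[
(1-\Pi_{11})^{-1/2}\exp\left(-\frac{b_1^2}{2(1-\Pi_{11})}\right)\ge1-b_1^2.
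\]
By \eqref{eq:leverage}, $\Pr_0(\mathcal E)\ge1-28\gamma$. Under $\Pr_0$ the pair $(N,L)$ is independent of $f_1$. So by \eqref{eq:loo}, some fixed linear rule $A=LN$ with $n$ queries satisfies $\Pr_{f\sim\nu}(\|Af-Sf\|>2\varepsilon_1)\le28\gamma$.

Apply Lemma~\ref{lem:minimax}, with $\theta=\gamma$, to the family of such linear rules. This gives a random linear rule $A_\omega$, where $\omega$ ranges over a finite probability space. Write $E_\omega=A_\omega-S$. We have $(1-\theta)f=f^\theta-0^\theta$ when the same $U$ is used in both terms. With $\varepsilon_2=5\varepsilon_1$, linearity therefore gives
\begin{equation}\label{eq:inprob}
\Pr(\|E_\omega f\|>\varepsilon_2)\le58\gamma<1/4\qquad\text{for all }f\in F.
\end{equation}

\emph{Step 3: passing to the mean error.} We use the exhaustion argument behind Nikishin's theorem \cite{Nikishin}. Call an event $B$ of positive probability \emph{bad} if some $f_B\in F$ satisfies $\|E_\omega f_B\|>\varepsilon_2/\Pr(B)$ for all $\omega\in B$. Take a maximal disjoint family of bad events $B_j$, and consider $f=\sum_j\pm\Pr(B_j)f_{B_j}\in F$. For $\omega\in B_j$, changing the $j$th sign moves $E_\omega f$ by more than $2\varepsilon_2$. So $\|E_\omega f\|>\varepsilon_2$ for at least half of the sign patterns. Averaging \eqref{eq:inprob} over the signs gives $\Pr(\bigcup_jB_j)\le1/2$.

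Let $B^*$ be the complement of this union. For $f\in F$ and $r>0$, the event $B^*\cap\{\|E_\omega f\|>r\varepsilon_2\}$ has probability less than $1/r$, since otherwise it would be bad. Thus
\[
\Pr(\|E_\omega f\|>r\varepsilon_2\mid B^*)\le2/r.
\]
Draw three rules independently, each conditioned on $B^*$, and return a member of the closest pair among the three estimates. If two of the estimates have error at most $r\varepsilon_2$, the output has error at most $3r\varepsilon_2$. This fails with probability at most $12/r^2$. The mean error is therefore at most $21\varepsilon_2\le C\sqrt n\,\varepsilon$, and $3n$ non-adaptive queries are used. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:example}}

In this subsection $Z,Z_1,Z_2,\dots$ are independent standard Cauchy variables. Recall that $\sum_jv_jZ_j$ has the law of $\|v\|_1Z$.

\begin{lemma}\label{lem:probe}
For every $m$ there are integers $D,T$, vectors $c_1,\dots,c_T\in\R^D$ and a number $\beta\in(0,1)$ with the following properties.
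\begin{enumerate}
\item[(a)] Let $t$ be uniform on $[T]$, and let $V$ be independent and uniform on $[1-\beta,1]$. For every $v\in\R^D$, the laws of $V\langle c_t,v\rangle$ and $\|v\|_1Z$ are within $m^{-3}$ in total variation.
\item[(b)] Let $j$ be uniform on $[D]$. For every $Q\subset[T]$ with $|Q|\le m$, the laws of $(c_{tj})_{t\in Q}$ and of its negative are within $1/10$ in total variation.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Dilation is continuous in $L_1$, so we can choose $\beta$ such that $VZ$ is within $m^{-3}/2$ of $Z$ in total variation. If random variables $Y_l$, independent of $V$, converge to $Z$ in distribution, then $VY_l\to VZ$ in total variation. To see this, use an almost surely convergent coupling, and note that the law of $Vy$ is continuous in total variation at every $y\ne0$. Hence there is $\rho>0$ such that $VY$ is within $m^{-3}$ of $Z$ in total variation whenever the distribution functions of $Y$ and $Z$ differ by at most $2\rho$ everywhere.

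Let $T=D^2$, and let the entries $c_{tj}$ be independent Cauchy variables rounded to the nearest multiple of $\rho$. We show that (a) and (b) hold with probability tending to one as $D\to\infty$.

Rounding changes $\langle c_t,v\rangle/\|v\|_1$ by at most $\rho$, so the population distribution function of this ratio is within $\rho$ of the Cauchy one. Half-spaces in $\R^D$ have VC dimension $D+1$, and $T=D^2$. By the Vapnik--Chervonenkis theorem, with probability tending to one the empirical distribution function over $t$ is within a further $\rho$, simultaneously for all $v\ne0$. This gives (a).

For (b) it suffices to take $|Q|=m$. Let $P$ be the law of $m$ independent entries, which is symmetric and discrete. Choose a finite set $B$ with $P(B)\ge0.99$. Apply Hoeffding's inequality with a union bound over $B$ and the at most $D^{2m}$ choices of $Q$. With probability tending to one, for every $Q$, each point of $B$ has empirical frequency within $0.01/|B|$ of its probability. The empirical law of $(c_{tj})_{t\in Q}$ is then within $0.02$ of $P$ in total variation, and (b) follows from the symmetry of $P$.
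\end{IEEEproof}

\emph{Part (i).} Let $x$ have a single nonzero entry $x_{ij}=\sigma$, with $(i,j,\sigma)$ uniform on $[m]\times[D]\times\{\pm1\}$. Fix the seed, and reveal $i$ after the queries have been chosen. With probability at least $9/10$, the sum $s_i$ has not been queried. In that case the answers are a function of $\sigma(c_{tj})_{t\in Q}$, where $Q$ is the set of indices that the probes use in row $i$. By Lemma~\ref{lem:probe}(b), any guess of $\sigma$ is then wrong with probability at least $9/20$. In either problem, an estimate with error less than $1$ determines $\sigma$ once $i$ is known. So the error is at least $1$ with probability at least $81/200>2/5$.

\emph{Conventions for the adaptive procedures.} Write $w_i=\|x_i\|_1$, so that $|s_i|\le w_i$ and $\sum_iw_i\le1$. A \emph{sketch} of row $i$ is $z_i=V\langle c_t,x_i\rangle$, with fresh random $t$ and $V$. Once a sketch has been chosen for each row, any linear combination $\sum_ia_iz_i$ can be read, after rescaling, with one probe.

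Reading all the row sums takes $m$ queries, so we need only consider procedures with at most $m$ queries, and hence at most $m^2$ sketches. By Lemma~\ref{lem:probe}(a), outside an event of probability $1/m$ the sketches can be coupled to equal independent copies of $w_iZ$. We clip estimates of $\sum_is_i$ to $[-1,1]$. We estimate the vector $(s_i)$ by the row sums that have been read, with zeros elsewhere. Errors are then at most $2$, so treating the sketches as exactly Cauchy changes the mean error by at most $2/m$. Terms of order $1/m$ are absorbed in the bounds of (ii) and (iii). Rows and groups of rows with zero mass are omitted from the sums below.

\emph{Part (ii).} The procedure is a form of precision sampling \cite{AKO}. Draw one sketch $z_i=w_iZ_i$ for each row. Put $\tau=\varepsilon^2$ and $H=\{i:|z_i|>\tau\}$. Rows belong to $H$ independently, with probabilities $p(w_i)$, where $p(w)=\frac2\pi\arctan(w/\tau)$. If $w\le\tau$ then $p(w)\ge w/(2\tau)$. If $w>\tau$ then $p(w)\ge1/2$ and $1-p(w)\le\tau/w$. Consequently
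\begin{equation}\label{eq:variance}
\sum_iw_i^2\,\frac{1-p(w_i)}{p(w_i)}\le2\tau\sum_iw_i\le2\varepsilon^2.
\end{equation}
The estimate $\sum_{i\in H}s_i/p(w_i)$ of $\sum_is_i$ is unbiased, and \eqref{eq:variance} bounds its variance. It also bounds $\E\sum_{i\notin H}s_i^2$, the mean squared error for the vector target. It remains to find $H$ and to estimate the weights.

We use the following theorem of Indyk, Price and Woodruff \cite{IPW}. For every $k$, there is a randomized scheme with $O(k\log\log m)$ adaptive linear measurements that, for each $z\in\R^m$, returns with probability at least $2/3$ a vector $\hat z$ satisfying
\[
\|\hat z-z\|_2\le2\min_{k\text{-sparse }z'}\|z-z'\|_2 .
\]
Set $\theta=\varepsilon\tau^2/64$ and $k=\lceil1/(\varepsilon\theta)\rceil=O(\varepsilon^{-6})$. The Cauchy density gives $\Pr(|z_i|>\theta)\le w_i/\theta$ and $\E\,z_i^2\mathbf 1\{|z_i|\le\theta\}\le w_i\theta$. So with probability at least $1-2\varepsilon$, at most $k$ coordinates of $z$ exceed $\theta$ in magnitude, and the others have Euclidean norm at most $\sqrt{\theta/\varepsilon}=\tau/8$. A successful run of the scheme then has $\|\hat z-z\|_\infty\le\tau/4$, and $H$ lies among the $k$ coordinates of $\hat z$ of largest magnitude. Run the scheme $O(\log(2/\varepsilon))$ times, and read $z_i$ for all these candidates. This identifies $H$ except with total probability $3\varepsilon$. If more than $k$ members are found, stop and return zero.

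For each $i\in H$, read $s_i$, and let $\hat w_i$ be the median magnitude of $O(\varepsilon^{-2}\log(k/\varepsilon))$ fresh sketches of row $i$. By Hoeffding's inequality, with probability at least $1-\varepsilon$ every $\hat w_i$ is within a factor $1+\varepsilon$ of $w_i$. Since $p$ is increasing and concave with $p(0)=0$, the same then holds for $p(\hat w_i)$ and $p(w_i)$. Using $p(\hat w_i)$ in the estimate changes it by at most $\varepsilon\sum_{i\in H}w_i/p(w_i)$, which has expectation at most $\varepsilon$. The mean error is thus $O(\varepsilon)$, and the number of queries is $O(\varepsilon^{-9}\log\log m)$.

\emph{Part (iii).} As in \cite{Heinrich1,Heinrich3}, we first estimate the norms of blocks and then sample according to these estimates. Put $\ell=\lceil10m/n\rceil$ and $k=\lfloor n/(2\ell)\rfloor$. If $k=0$, then $n^2<22m$ and the estimate zero suffices. Otherwise $n\ge20$ and $k\ge n^2/(44m)$.

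Split the rows into $\lceil m/\ell\rceil$ groups $B$ of size at most $\ell$. Write $w_B$ and $s_B$ for the sums of $w_i$ and $s_i$ over $B$. For each group, read $\sum_{i\in B}z_i$ three times with fresh sketches, and take the median magnitude. This equals $w_BR_B$, where the $R_B$ are independent copies of $R=\mathrm{median}(|Z_1|,|Z_2|,|Z_3|)$. We have $\Pr(R>r)\le3/r^2$, and $1/R$ has the same law as $R$. Hence $1\le\E R=\E R^{-1}\le C$.

Draw $k$ groups independently, with probabilities $q_B$ proportional to $w_BR_B$, and read all their row sums. If all the medians vanish, return zero instead. The total number of queries is at most $3\lceil m/\ell\rceil+k\ell\le n$. For the scalar target, average $s_B/q_B$ over the draws, which is conditionally unbiased. For the vector target, note that group $B$ is missed with conditional probability $(1-q_B)^k\le1/(kq_B)$. In both cases the mean squared error is at most
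\[
\frac1k\,\E\sum_B\frac{w_B^2}{q_B}=\frac1k\,\E\left[\Big(\sum_Bw_BR_B\Big)\Big(\sum_B\frac{w_B}{R_B}\Big)\right]\le\frac{(\E R)^2}k\le\frac{Cm}{n^2}.
\]
This proves (iii). \hfill$\blacksquare$

\end{document}
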